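# The cost of interdependent samples in time-series testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryabko and Mary reduced homogeneity testing, the three-sample problem and clustering to binary classification, and allowed the samples to depend on one another in any way. We show what this freedom costs, even when each sample on its own is i.i.d. For every class of VC dimension $d$, samples of equal length must have length of order $d/\varepsilon^2$ to resolve a distance $\varepsilon$. Testing is therefore as hard as learning, and the telescope-distance methods are optimal. With unequal lengths $m\le n$, testing can be strictly harder than learning. Half-spaces require $nm\gtrsim d^2/\varepsilon^4$, and for small $\varepsilon$ we attain this bound for every VC class. If $m\le d^{1-\gamma}$, every class requires $n\gtrsim d\log d/\varepsilon^4$, which is sharp on finite alphabets.

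## 1 Introduction

Time series that have to be compared are seldom recorded in isolation. They may be channels of one brain recording, or prices on one market, and the way they influence each other is usually unknown. Ryabko and Mary [1], following [2], give methods that need no knowledge of this kind. They estimate a *telescope distance* between process distributions by training binary classifiers, and use it for homogeneity testing, the three-sample problem and clustering. Their analysis treats one sample at a time, so it applies to every joint distribution of the samples.

This approach looks wasteful. It waits until each distribution has been learned, although only one bit of output is wanted, and for independent samples much better tests are known. In this work we ask how far it can be improved when the dependence between the samples is left unrestricted. Each of our samples is i.i.d., so the lower bounds hold under any mixing assumption on the individual series.

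Let $d$ be the VC dimension of the set of classifiers and $\varepsilon$ the distance to be resolved. For samples of equal length we show that only constant factors can be gained. This holds for *every* class, even if the series are jointly stationary and ergodic.

Now let the training samples have length $n$ and the test sample length $m\le n$. Under joint stationarity, $n$ of order $d/\varepsilon^2$ remains necessary and sufficient. Without it, for instance when the series cover the same period at different sampling rates, learning the distributions is no longer enough. The table gives the order of the required $n$. Each entry in the last column is a pair of matching bounds proved below, and $\gamma\in(0,1)$ is fixed.

| Problem | Independent samples | Interdependent samples |
|---|---|---|
| Homogeneity, $d$ letters, $m=n$ | $d^{2/3}/\varepsilon^{4/3}+\sqrt d/\varepsilon^2$ | $d/\varepsilon^2$ |
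| Homogeneity, $d$ letters, $\sqrt d/\varepsilon^2\lesssim m\le d^{1-\gamma}$ | $O(d)$ | $d\log d/\varepsilon^4$ |
| Three samples, $d$ letters, $1/\varepsilon^2\lesssim m\le d^{1-\gamma}$ | $O(d/\varepsilon^2)$ | $d\log d/\varepsilon^4$ |
| Three samples, half-spaces, $\varepsilon\log\frac1\varepsilon\le\frac1d$, $1/\varepsilon^2\lesssim m\le d/\varepsilon^2$ | $O(d/\varepsilon^2)$ | $d^2/(m\varepsilon^4)$ |

The lower bounds share one idea. Two samples drawn from the same random distribution are correlated through it, and the tests that beat learning detect this correlation. We construct dependence between the samples that cancels it while keeping each sample exactly i.i.d. The main upper bound averages classifiers trained with randomly perturbed weights. Convexity then splits its error into terms that each involve a single sample.

The closest earlier work concerns independent samples. Optimal homogeneity tests on finite alphabets are due to [3] for equal lengths and to [4, 5] for unequal ones. Gerber and Polyanskiy [6] determined the trade-off between $n$ and $m$ in the three-sample problem for several families. For distributions on $d$ letters with masses $O(1/d)$ it reads $nm\gtrsim d/\varepsilon^4$, and tests based on classification attain it [7]. Independent observations that are not identically distributed are studied in [8]. We know of no earlier minimax bounds for these problems under unrestricted dependence between samples.

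Several ingredients come from elsewhere. Signals that are informative about a common parameter and yet independent of each other are studied in economics as "private private" information [9]. Perturbing letters in pairs is the construction of [10]. The Gaussian smoothing of a maximum comes from online learning [11], and the use of the dual VC dimension to control an average of classifiers comes from [12]; see also [13].

**Organisation.** Section 2 fixes the setting. Section 3 treats samples of equal length and the telescope distance. Section 4 establishes the trade-off between $n$ and $m$. Section 5 treats short test samples and states what remains open.

## 2 Notation and definitions

Let $\mathcal H$ be a countable set of measurable indicator functions on $\mathcal X$, identified with sets, of VC dimension $2\le d<\infty$. Half-spaces are taken with rational coefficients. For a signed measure $u$ write $u(f)=\int f\,du$ and $\|u\|=\sup_{h\in\mathcal H}|u(h)|$. Thus $\|P-Q\|$ is the distance $d_{\mathcal H}(P,Q)$ of [1]. Throughout, $0<\varepsilon\le1/4$ and $m\le n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

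The samples are $X=X_{1..n}\sim P^n$, $Y=Y_{1..n}\sim Q^n$ and $Z=Z_{1..m}\sim R^m$, with empirical distributions $\hat P,\hat Q,\hat R$. These three laws are only the marginals of the law of $(X,Y,Z)$.

**Definition 1.** In the *three-sample problem*, $\|P-Q\|\ge\varepsilon$ and $R\in\{P,Q\}$. In *homogeneity testing*, only $X$ and $Z$ are given, and either $R=P$ or $\|P-R\|\ge\varepsilon$. In both, one must decide whether $R=P$. A problem is *solvable* if some test, possibly randomized, errs with probability at most $1/3$ for all such distributions and all joint laws of the samples.

A homogeneity test solves the three-sample problem by ignoring $Y$. An algorithm that clusters three or more samples into two groups also solves it, since further samples can be taken equal to $X$. It is therefore enough to state lower bounds for the three-sample problem. They use the following form of Le Cam's argument.

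**Lemma 1.** *Let $\theta$ be a random parameter such that $\|P_\theta-Q_\theta\|\ge\varepsilon$ with probability at least $0.95$. For each $\theta$ and $\sigma=\pm1$, fix a joint law of $(X,Y,Z)$ with $P=P_\theta$ and $Q=Q_\theta$, where $R=P$ if $\sigma=1$ and $R=Q$ if $\sigma=-1$. Suppose that, after averaging over $\theta$, the two laws are within $0.2$ in total variation. Then every test errs with probability more than $1/3$ for some $\sigma$ and some $\theta$ with $\|P_\theta-Q_\theta\|\ge\varepsilon$.*

*Proof.* The two averaged error probabilities sum to at least $0.8$, which exceeds $2(1/3+0.05)$. ∎

Put $B=\lfloor d/2\rfloor$ and label $2B$ points shattered by $\mathcal H$ as $(b,\pm1)$, $b=1..B$. We call $b$ the *label* of the point and $\pm1$ its *sign*. For $u\in[-1,1]^B$ let
$$P_u(b,\pm1)=\frac{1\pm u_b}{2B},\qquad\text{so that}\qquad \|P_u-P_{-u}\|=\frac1B\sum_b|u_b|.\tag{1}$$

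In the upper bounds we assume that $\mathcal H$ is closed under complements. This leaves the distance unchanged and increases the VC dimension to at most $2d+1$. Ties between maximizers are broken by a fixed enumeration of $\mathcal H$. The empirical distribution $\hat\nu$ of $N$ independent draws from $\nu$ satisfies [14]
$$\mathbf E\|\hat\nu-\nu\|\le C\sqrt{d/N}.\tag{2}$$

Given a function $\hat f$ built from $X$ and $Y$, the *midpoint test* answers $R=P$ if and only if
$$T(\hat f):=\hat R(\hat f)-\tfrac12\big(\hat P(\hat f)+\hat Q(\hat f)\big)>0.$$
If $\hat f$ is an average of members of $\mathcal H$, this answer is correct whenever the four quantities
$$\|\hat P-P\|,\qquad\|\hat Q-Q\|,\qquad\|\hat P-\hat Q\|-(\hat P-\hat Q)(\hat f),\qquad|(\hat R-R)(\hat f)|\tag{3}$$
are at most $\varepsilon/10$. Indeed, $\hat P(\hat f)-\hat Q(\hat f)$ is then at least $0.7\varepsilon$, and $\hat R(\hat f)$ is within $0.2\varepsilon$ of the right one of $\hat P(\hat f),\hat Q(\hat f)$. The difficult quantity is the last one, because $\hat f$ may depend on $Z$.

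## 3 Samples of equal length

**Theorem 1.** *For every class $\mathcal H$, the three-sample problem is not solvable if $m\le n\le cd/\varepsilon^2$. This remains true if the samples are required to be initial segments of a stationary ergodic process $(X_t,Y_t,Z_t)_{t\ge1}$ whose three components are each i.i.d.*

**Remark.** In the construction, each pair of letters reveals its bias to only one of the three samples. Comparing the samples is then useless.

*Proof.* We may take $m=n$. Let $\theta$ be uniform on $\{\pm1\}^B$, and put $P=P_{\varepsilon\theta}$ and $Q=P_{-\varepsilon\theta}$. By (1), $\|P-Q\|=\varepsilon$. Put $(\sigma_1,\sigma_2,\sigma_3)=(1,-1,\sigma)$ and $L=20n$.

For $s=\pm1$, let $A_s$ be the law of a Poisson process on the time interval $[0,20L]$ with marks $\pm1$ arriving at rates $(1\pm\varepsilon s)/(2B)$. The Kullback–Leibler divergence between $A_1$ and $A_{-1}$ is at most $60L\varepsilon^2/B$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/3$. Hence there are probability measures $A_0,A'_1,A'_{-1}$ with
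$$A_s=\tfrac23A_0+\tfrac13A'_s .$$

Choose $I_b\in\{1,2,3\}$ uniformly and independently for each $b$. For each sample $j$ and label $b$, independently draw a marked point process from $A'_{\sigma_j\theta_b}$ if $I_b=j$, and from $A_0$ otherwise. Each $\theta_b$ is used only once, so after averaging over $\theta$ the joint law of these $3B$ processes does not depend on $\sigma$.

For fixed $\theta$ and $j$, on the other hand, the $B$ processes are independent with laws $A_{\sigma_j\theta_b}$. Continue them independently after time $20L$, and list the letters $(b,\pm1)$ in order of arrival. This gives an i.i.d. sequence with law $P_{\varepsilon\sigma_j\theta}$. Keep the first $L$ letters for each $j$, forming a $3\times L$ array. By Chebyshev's inequality, all of them arrive before time $20L$ with probability at least $0.99$. So the two averaged laws of the array are within $0.01$.

Given $\theta$ and $\sigma$, concatenate independent copies of the array and delete the first $V$ columns, where $V$ is uniform on $\{0,\dots,L-1\}$. The result is stationary and each row is i.i.d. It is also ergodic: a shift-invariant event has probability $0$ or $1$ for the sequence of independent arrays, and the deletion does not change this probability. The first $n$ columns lie in a single array with probability at least $0.95$. Their two averaged laws are thus within $0.06$, and Lemma 1 applies. ∎

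Recall from [1] that the telescope distance is $D=\sum_kw_k\,d_{\mathcal H_k}$, where the $k$th term compares $k$-dimensional marginals using a class $\mathcal H_k$ on $\mathcal X^k$. Its estimate $\hat D$ uses the empirical distributions of sliding windows. Take $w_k=2^{-k}$, and let $\mathcal H_k$ be countable with VC dimension $d_k$.

**Corollary 1.** *Suppose that $d_1\ge2$ and $1\le d_k\le k^ad_1$ for a fixed $a$, and let $\delta\le1/8$. Consider a fixed number of arbitrarily interdependent i.i.d. samples of length $n$, whose process distributions are either equal or at telescope distance at least $\delta$. Homogeneity testing, the three-sample problem and clustering of three or more samples into two groups each require $n\ge cd_1/\delta^2$. The methods based on $\hat D$ succeed with $n=O(d_1/\delta^2)$.*

*Proof.* Since $D\ge d_{\mathcal H_1}/2$, the lower bound is Theorem 1 with $\varepsilon=2\delta$.

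For the upper bound, split the windows of length $k\le n/2$ by their starting position modulo $k$. Each part is i.i.d., so by (2) the $k$th distance is estimated with expected error at most $C\sqrt{kd_k/n}$. For $k>n/2$ this bound is trivial. Hence, for any joint law,
$$\mathbf E|\hat D-D|\le C\sum_k2^{-k}\sqrt{kd_k/n}=O\big(\sqrt{d_1/n}\big).$$
Once all pairwise errors are below $\delta/3$, the threshold $\delta/2$ separates equal distributions from different ones. The nearest-sample rule and the clustering algorithms of [1] are then correct as well. ∎

## 4 The three-sample problem with unequal lengths

### 4.1 Jointly stationary series

For independent samples, one can train a classifier with $n$ of order $d/\varepsilon^2$ and apply it with $m$ of order $1/\varepsilon^2$. Under joint stationarity the same works if the training window is placed at random. By Theorem 1, this $n$ is optimal for every class.

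**Theorem 2.** *Suppose that the samples are initial segments of a stationary process $(X_t,Y_t,Z_t)_{t\ge1}$ whose three components are each i.i.d. Then the three-sample problem is solvable if $m\ge C/\varepsilon^2$ and $n\ge Cd/\varepsilon^2$.*

*Proof.* Discard observations so that $m=\lceil K/\varepsilon^2\rceil$ and $n=2dm$, with $K$ a large constant. Draw $V$ uniformly from $\{0,\dots,d-1\}$. Compute $\hat P,\hat Q$ from the times $Vm+1,\dots,Vm+dm$ only, and apply the midpoint test to the maximizer $\hat h$ of $\hat P-\hat Q$.

For each value of $V$, shift time by $(d-V)m$. By stationarity this does not change the error probability. The training window is now fixed, and the test sample is chosen uniformly among $d$ disjoint blocks of the series $Z$. Let $\zeta_v$ be the empirical distribution of the $v$th block minus $R$. The $\zeta_v$ are independent. By symmetrization and contraction [15], with independent uniform signs $s_v$,
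$$\mathbf E|(\hat R-R)(\hat h)|\le\mathbf E\sup_h\frac1d\sum_v|\zeta_v(h)|\le\frac1{\sqrt m}+\frac2d\,\mathbf E\Big\|\sum_vs_v\zeta_v\Big\|\le\frac C{\sqrt m}.$$
The last step applies (2) separately to the blocks with $s_v=1$ and those with $s_v=-1$. All quantities in (3) now have expectation at most $C\varepsilon/\sqrt K$, and Markov's inequality finishes the proof. ∎

### 4.2 A lower bound for half-spaces

From now on joint stationarity is not assumed.

**Theorem 3.** *Let $\mathcal H$ be the half-spaces of $\mathbb R^r$, so that $d=r+1$. The three-sample problem is not solvable if $nm\le cd^2/\varepsilon^4$, even if $X$ and $Y$ are independent of each other.*

*Proof.* Let $\theta\sim\mathcal N(0,a^2I_r)$ with $a^2=C\varepsilon^2/r$, where $C$ is such that $|\theta|\ge4\varepsilon$ with probability at least $0.99$. Put $P=\mathcal N(\theta,I_r)$ and $Q=\mathcal N(-\theta,I_r)$. If $|\theta|\ge4\varepsilon$, then $\|P-Q\|=2\Phi(|\theta|)-1\ge2\varepsilon$, where $\Phi$ is the normal distribution function. Let
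$$X_i=\theta+\xi_i,\qquad Y_i=-\theta+\xi_i',\qquad Z_j=\sigma\theta+\zeta_j .$$
The noise vectors are centred, jointly Gaussian and independent of $\theta$. Their covariance matrix is the identity, except that for all $i,j$
$$\operatorname{Cov}(\xi_i,\zeta_j)=-\sigma a^2I_r,\qquad\operatorname{Cov}(\xi'_i,\zeta_j)=\sigma a^2I_r.\tag{4}$$
The off-diagonal block has operator norm $a^2\sqrt{2nm}$, which is at most $1$ for small $c$. So (4) defines a valid covariance matrix, and given $\theta$ the samples have the required laws.

After averaging over $\theta$ the data are centred Gaussian with $\operatorname{Cov}(X_i,Z_j)=\operatorname{Cov}(Y_i,Z_j)=0$. No other covariance involves $\sigma$. The two averaged laws therefore coincide, and Lemma 1 applies. ∎

### 4.3 A matching test based on binary classification

**Theorem 4.** *For every class $\mathcal H$, the three-sample problem is solvable if*
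$$m\ge\frac C{\varepsilon^2},\qquad m\ge\frac{Cd}{\varepsilon}\log\frac1\varepsilon,\qquad nm\ge\frac{Cd^2}{\varepsilon^4}.$$

**Remark.** The first condition is needed, up to the constant, even when $P$ and $Q$ are known. It implies the second when $\varepsilon\log(1/\varepsilon)\le1/d$. For such $\varepsilon$, Theorems 3 and 4 determine up to constants all pairs $m\le n$ for which the problem is solvable for half-spaces. They also show that no class of the same VC dimension is harder.

We need some preparation. For a finite measure $\lambda$, let $W_\lambda$ be the centred Gaussian process on $\mathcal H$ with covariance $\lambda(h\cap h')$. Its increments have variance $\lambda(h\triangle h')$. For bounded $v:\mathcal H\to\mathbb R$ put
$$\Psi(v,\lambda)=\mathbf E\sup_h\big(v(h)+W_\lambda(h)\big).$$
Under any probability measure, $\mathcal H$ is covered by $(C/\rho)^d$ balls of $L^1$-radius $\rho\le1$ [16]. Dudley's entropy bound [15] then gives $\mathbf E\sup_hW_\lambda(h)\le C\sqrt{d\lambda(\mathcal X)}$.

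The function $\Psi$ is convex in $v$, and $\mathbf E\Psi(v+W_{\lambda'},\lambda)=\Psi(v,\lambda+\lambda')$. By Jensen's inequality it is therefore increasing in $\lambda$. Since $W_{(1+\alpha)\lambda}$ has the law of $\sqrt{1+\alpha}\,W_\lambda$, for $\alpha\ge0$ we also have
$$\Psi(v,(1+\alpha)\lambda)\le\Psi(v,\lambda)+C\alpha\sqrt{d\lambda(\mathcal X)}.\tag{5}$$

**Lemma 2.** *Let $\hat\nu$ be the empirical distribution of $N\ge d$ independent draws from $\nu$, and let $0<\alpha\le1$. There is a function $\omega\ge0$ of these draws, with $\mathbf E\omega\le Cd\log(eN/d)/\sqrt{\alpha N}$, such that for all $v$, $\lambda$ and $\tau>0$*
$$\Psi(v,\lambda+\tau^2\hat\nu)\le\Psi\big(v,\lambda+(1+\alpha)\tau^2\nu\big)+\tau\omega,$$
*and the same holds with $\nu$ and $\hat\nu$ exchanged.*

*Proof.* By conditioning on $W_\lambda$ and rescaling, we may assume $\lambda=0$ and $\tau=1$.

Let $x$ be the least number such that $|\hat\nu(S)-\nu(S)|\le x\sqrt{\max\{\nu(S),\hat\nu(S)\}}$ for all sets $S=h\triangle h'$. These sets have at most $(2eN/d)^{2d}$ traces on $2N$ points. The relative deviation inequalities of Vapnik and Chervonenkis [17, Theorem 5.1] give
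$$\Pr(x>y)\le8(2eN/d)^{2d}e^{-Ny^2/4},$$
so $\mathbf Ex^2\le Cd\log(eN/d)/N$. Put $\rho=\min\{1,\max\{x^2/\alpha,d/N\}\}$. Using $x\sqrt p\le\beta p+x^2/(4\beta)$ with $\beta=\alpha/(1+\alpha)$, we get for all such $S$
$$\hat\nu(S)\le(1+\alpha)\nu(S)+\rho,\qquad\nu(S)\le(1+\alpha)\hat\nu(S)+\rho.\tag{6}$$

Partition $\mathcal H$ into at most $(C/\rho)^d$ cells with centres $h_k$, such that $(\nu+\hat\nu)(h\triangle h_k)\le\rho$ for $h$ in the $k$th cell. Let $v_k$ be the supremum of $v$ over that cell. For $W=W_{\hat\nu}$ or $W=W_{(1+\alpha)\nu}$, Dudley's bound shows that replacing $\mathbf E\sup_h(v(h)+W(h))$ by $\mathbf E\max_k(v_k+W(h_k))$ changes it by at most $C\sqrt{d\rho\log(e/\rho)}$.

The Sudakov–Fernique inequality [18, Theorem 2.2.3] states that, of two Gaussian vectors with the same mean, the one whose increments all have larger variance has the larger expected maximum. By (6), with independent standard normal $g_k$,
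$$\mathbf E\max_k\big(v_k+W_{\hat\nu}(h_k)\big)\le\mathbf E\max_k\big(v_k+W_{(1+\alpha)\nu}(h_k)+\sqrt\rho\,g_k\big).$$
Removing the $g_k$ costs at most $C\sqrt{d\rho\log(e/\rho)}$. The exchanged inequality is proved in the same way. Since $\rho\ge d/N$, we can take $\omega=C\sqrt{d\rho\log(eN/d)}$, and Jensen's inequality bounds its mean. ∎

*Proof of Theorem 4.* Let $K$ be a large constant and $n_0=\lceil Kd/\varepsilon^2\rceil$. Below, $C$ does not depend on $K$. Taking the constant in the theorem large and discarding observations, we may assume
$$\max\Big\{\frac K{\varepsilon^2},\ \frac{Kd}\varepsilon\log\frac1\varepsilon\Big\}\le m\le n_0,\qquad n=\lceil n_0^2/m\rceil.$$
Put $\tau=n_0^{-1/2}$ and $t=m/n_0\le1$. Since $n/d\le CK/\varepsilon^3$,
$$\kappa:=\tau\sqrt d+\frac{d\log(en/d)}m\le\frac{C\varepsilon}{\sqrt K}.$$
Write $\Delta=P-Q$ and $\mu=P+Q$, with empirical versions $\hat\Delta$ and $\hat\mu$, and let $\zeta=\hat R-R$.

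*The test.* With independent standard normal $g_i,g_i'$, let $\hat h$ maximize
$$\hat\Delta(h)+\frac\tau{\sqrt n}\sum_{i=1}^n\big(g_ih(X_i)+g_i'h(Y_i)\big).$$
This is a weighted binary classification problem. Let $\hat f$ be the expectation of $\hat h$ over $g,g'$, and apply the midpoint test to $\hat f$.

Given the data, the perturbation is $W_{\tau^2\hat\mu}$. Hence $\hat\Delta(\hat f)\ge\|\hat\Delta\|-C\tau\sqrt d$. Together with (2), this shows that the first three quantities in (3) have expectation at most $C\kappa$. It remains to bound $\zeta(\hat f)$.

*Removing the random covariance.* Put $\hat\Psi(v)=\Psi(v,\tau^2\hat\mu)$ and $\Psi_0(v)=\Psi(v,\tau^2\mu)$. Apply Lemma 2 with $\alpha=t$ to $\hat P$ and then to $\hat Q$, and use (5). The lemma holds for all $\lambda$ at once, so dependence between $X$ and $Y$ does not matter. We obtain $\sup_v|\hat\Psi(v)-\Psi_0(v)|\le\eta$ for a random variable $\eta$ with
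$$\mathbf E\eta\le Ct\tau\sqrt d+\frac{C\tau d\log(en/d)}{\sqrt{tn}}\le Ct\kappa.\tag{7}$$
Here we used $tn\ge n_0$ and $1/n_0=t/m$.

*Separating the samples.* Let $h_0$ be the first member of $\mathcal H$ at which $\Delta+W_{\tau^2\mu}$ is within $t\kappa$ of its supremum. The function $f_0=\mathbf Eh_0$ is not random. For a signed measure $u$ define
$$\Gamma(u)=\Psi_0(\Delta+u)-\Psi_0(\Delta)-u(f_0)+t\kappa.$$
This function is convex. It is also nonnegative, as one sees by substituting $h_0$ in the supremum that defines $\Psi_0(\Delta+u)$. Substituting $\hat h$ in the same way gives, for either sign,
$$\pm t\zeta(\hat f)\le\hat\Psi(\hat\Delta\pm t\zeta)-\hat\Psi(\hat\Delta)\le\pm t\zeta(f_0)+\Gamma(\hat\Delta-\Delta\pm t\zeta)-\Gamma(\hat\Delta-\Delta)+2\eta.$$
By convexity and nonnegativity of $\Gamma$,
$$t|\zeta(\hat f)|\le t|\zeta(f_0)|+2\eta+\Gamma\big(3(\hat P-P)\big)+\Gamma\big(-3(\hat Q-Q)\big)+\Gamma(3t\zeta)+\Gamma(-3t\zeta).\tag{8}$$
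Each $\Gamma$ term involves just one sample, so its expectation does not depend on the joint law.

*Bounding one term.* Each argument of $\Gamma$ in (8) has the form $u=\beta(\hat\nu-\nu)$. Here $\nu\in\{P,Q\}$, the sample $x_1,\dots,x_N$ has length $N\in\{m,n\}$, and $\beta^2/N\le9t\tau^2$.

Symmetrization for the convex function $\Psi_0(\Delta+\cdot)$ bounds $\mathbf E\Psi_0(\Delta+u)$ by the same expression with $(2\beta/N)\sum_is_i\delta_{x_i}$ in place of $u$, where the $s_i$ are uniform signs. By Jensen's inequality, replacing $s_i$ with $\sqrt{\pi/2}$ times a standard normal variable can only increase it further. Therefore
$$\mathbf E\Psi_0(\Delta+u)\le\mathbf E\Psi\Big(\Delta,\ \tau^2\mu+\frac{2\pi\beta^2}N\hat\nu\Big)\le\mathbf E\Psi\big(\Delta,\ \tau^2\mu+60t\tau^2\hat\nu\big).$$
Now apply Lemma 2 with $\alpha=1$, then $\nu\le\mu$, then (5). The right side is at most
$$\Psi\big(\Delta,(1+120t)\tau^2\mu\big)+\frac{C\tau\sqrt t\,d\log(en/d)}{\sqrt m}\le\Psi_0(\Delta)+Ct\kappa,$$
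because $\tau\sqrt{t/m}=t/m$. Since $\mathbf Eu(f_0)=0$, we get $\mathbf E\Gamma(u)\le Ct\kappa$.

With (7) and (8) this yields $\mathbf E|\zeta(\hat f)|\le m^{-1/2}+C\kappa\le C\varepsilon/\sqrt K$. For large $K$, Markov's inequality shows that all quantities in (3) are at most $\varepsilon/10$ with probability at least $2/3$. ∎

## 5 Short test samples

### 5.1 A lower bound for every class

When the test sample is short, testing is harder than learning for all classes, not only for half-spaces.

**Theorem 5.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $d\ge1/c_\gamma$, $\varepsilon\le c_\gamma$ and $m\le d^{1-\gamma}$. Then, for every class $\mathcal H$ of VC dimension $d$, the three-sample problem is not solvable if*
$$n\le c_\gamma\,d\log d/\varepsilon^4,$$
*even if $X$ and $Y$ are independent of each other.*

**Remark.** The training samples determine each bias in (1) with an error much smaller than $\varepsilon$. For a few labels, however, two values about $\varepsilon^2$ apart remain equally likely. We place all of $Z$ on these labels, and spread the difference between the hypotheses along a cycle of about $1/\varepsilon$ such values.

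*Proof.* Throughout, $d$ is large and $\varepsilon$ is small in terms of $\gamma$. Put $L=\lceil2/\gamma\rceil$ and $a=4\varepsilon$, and let $J$ be the largest even integer not exceeding $1/(8La)$. For $i$ in the cycle $\mathbb Z_J$ put $u(i)=a\cos(2\pi i/J)$.

Let $\theta_1,\dots,\theta_B$ be independent and uniform on $\mathbb Z_J$. Take $P=P_u$ and $Q=P_{-u}$ with $u_b=u(\theta_b)$. Since $\mathbf E|u_b|\ge a/2$, (1) and Hoeffding's inequality give $\|P-Q\|\ge\varepsilon$ with probability at least $0.95$. Write $A_i^\ell$ for the law of $\ell$ independent signs with mean $u(i)$.

*The training samples.* The divergence $\mathrm{KL}(A^1_i,A^1_{i+1})$ is at most $C(a/J)^2\le CL^2\varepsilon^4$. The minimum of two probability measures has mass at least $\frac12e^{-\mathrm{KL}}$ [19, Lemma 2.6]. Let $\Lambda=\lfloor c'\log B/\varepsilon^4\rfloor$, with $c'$ small in terms of $\gamma$. Then $\min(A_i^\Lambda,A_{i+1}^\Lambda)$ has mass at least $\kappa:=B^{-\gamma/2}$. So each edge $\{i,i+1\}$ has a probability measure $M_{\{i,i+1\}}$ with $\kappa M_{\{i,i+1\}}\le\min(A_i^\Lambda,A_{i+1}^\Lambda)$, and for some probability measures $A_i'$
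$$A_i^\Lambda=\tfrac\kappa2M_{\{i-1,i\}}+\tfrac\kappa2M_{\{i,i+1\}}+(1-\kappa)A_i'.$$

Declare each label $b$ *ambiguous* with probability $\kappa$, independently of the other labels and of $\theta$. For ambiguous $b$, choose uniformly one of the two edges at $\theta_b$, call it $e_b$, and draw a list of $\Lambda$ signs from $M_{e_b}$. For other $b$, draw the list from $A'_{\theta_b}$. Given $\theta$, the lists are independent with laws $A^\Lambda_{\theta_b}$. Extend each list by further independent signs with mean $u_b$.

Give the observations of $X$ and $Y$ independent uniform labels. Each observation takes the next unused sign in the list of its label, reversed in the case of $Y$. Given $\theta$, the samples $X\sim P^n$ and $Y\sim Q^n$ are then independent.

*Laws for the test signs.* For $\ell\le L$ put
$$\bar A^\ell=\frac1J\sum_iA_i^\ell,\qquad G_i^\ell=2\sum_{j=1}^i(A_j^\ell-\bar A^\ell).$$
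The signed measure $G_i^\ell$ has total mass zero. It is well defined for $i\in\mathbb Z_J$, since $G_J^\ell=0$. The pointwise ratio of any two of the $A_j^\ell$ is at most $\big(\frac{1+a}{1-a}\big)^L\le1+4La$. Hence $|G_i^\ell|\le8JLa\,\bar A^\ell\le\bar A^\ell$ pointwise, and $\bar A^\ell\pm G_i^\ell$ are probability measures. They satisfy
$$\tfrac12(\bar A^\ell+G_i^\ell)+\tfrac12(\bar A^\ell-G_{i-1}^\ell)=A_i^\ell.\tag{9}$$
Also, $\bar A^\ell$ is invariant under reversal of all signs, because $u(i+J/2)=-u(i)$.

*The test sample.* Partition $\{1,\dots,m\}$ into groups according to the coincidences among $m$ auxiliary independent uniform labels. Assign distinct ambiguous labels to the groups, uniformly at random. If fewer than $m$ labels are ambiguous, choose among all labels instead. The ambiguous set is independent of $\theta$ and its law is permutation invariant. So the resulting labels of $Z$ are i.i.d. uniform and independent of $\theta$.

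Consider a group of size $\ell\le L$ whose label $b$ is ambiguous, with $e_b=\{i,i+1\}$. Draw its signs from
$$\bar A^\ell+G_i^\ell\ \text{ if }\theta_b=i,\qquad\qquad\bar A^\ell-G_i^\ell\ \text{ if }\theta_b=i+1.$$
Every other group gets fresh signs from $A^\ell_{\theta_b}$. Given $\theta$, the ambiguous set and the labels, the edges $e_b$ are still independent and uniform. By (9), $Z\sim P^m$ given $\theta$. For $\sigma=-1$ reverse all signs of $Z$, which gives $Z\sim Q^m$.

*Comparing the averaged laws.* Consider the event that no list is read beyond position $\Lambda$, at least $m$ labels are ambiguous, and no group is larger than $L$. Its probability tends to $1$ as $d\to\infty$:

- For small $c_\gamma$ we have $2n/B\le\Lambda/6$ and $\Lambda\ge2\log_2B$. By the Chernoff bound, the first condition fails with probability at most $B2^{-\Lambda}\le1/B$.
- The number of ambiguous labels is binomial with mean $B^{1-\gamma/2}$, and $m=o(B^{1-\gamma/2})$.
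- A group larger than $L$ exists with probability at most $m(m/B)^L\le3^L/d$.

Condition on all labels, the ambiguous set, the edges $e_b$ and the first $\Lambda$ signs of every list. On the event above, this determines $X$ and $Y$. For ambiguous $b$, the $\theta_b$ remain independent and uniform on the two ends of $e_b$. The groups of $Z$ therefore have independent sign vectors with laws $\bar A^\ell$, for both values of $\sigma$. Lemma 1 applies. ∎

### 5.2 Finite alphabets

The upper bounds of this section make $\hat f$ nearly deterministic at every point, so that its dependence on $Z$ is harmless.

**Lemma 3.** *Let $f:\mathcal X\to[-1,1]$ be non-random, with $(P-Q)(f)\ge\varepsilon/2$. Suppose that $\sup_x|\hat f(x)-f(x)|\le\varepsilon/20$ with probability at least $0.9$. If $m\ge C/\varepsilon^2$, the midpoint test errs with probability at most $1/3$.*

*Proof.* For any joint law, $T(f)$ has standard deviation at most $2/\sqrt m$. Its mean has the correct sign and absolute value at least $\varepsilon/4$. On the given event $|T(\hat f)-T(f)|\le\varepsilon/10$. Apply Chebyshev's inequality. ∎

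**Theorem 6.** *Let $\mathcal H$ consist of all subsets of a $d$-letter alphabet, and let $n\ge Cd\log d/\varepsilon^4$. The three-sample problem is solvable if $m\ge C/\varepsilon^2$, and homogeneity testing is solvable if $m\ge C\sqrt d/\varepsilon^2$.*

*Proof.* Replace each observation, independently with probability $1/2$, by a uniform letter. This halves all distances. After renaming $\varepsilon$, we may thus assume that the masses $p_x,q_x$ of $P,Q$ are at least $1/(2d)$. By the Chernoff and union bounds, with probability at least $0.9$,
$$|\log(\hat p_x/p_x)|\le\varepsilon^2/200\quad\text{and}\quad|\log(\hat q_x/q_x)|\le\varepsilon^2/200\qquad\text{for all }x.\tag{10}$$

For the three-sample problem, let $f(x)$ be $\frac4\varepsilon\log(p_x/q_x)$ truncated to $[-1,1]$, and define $\hat f$ likewise from $\hat p,\hat q$. Under (10), $|\hat f-f|\le\varepsilon/20$. Letters with $|f(x)|<1$ satisfy $|p_x-q_x|\le\frac\varepsilon4(p_x+q_x)$. Hence $(P-Q)(f)\ge\sum_x|p_x-q_x|-\varepsilon/2\ge\varepsilon$, and Lemma 3 applies.

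For homogeneity testing, consider the weighted collision statistic
$$U(p)=\frac1{m(m-1)}\sum_{j\ne j'}\frac{\mathbb I\{Z_j=Z_{j'}\}}{p_{Z_j}}.$$
Its mean is $1+\chi$, where $\chi=\sum_x(r_x-p_x)^2/p_x$ and $r_x$ are the masses of $R$. Either $\chi=0$ or $\chi\ge4\varepsilon^2$. Since $r_x/p_x\le1+\sqrt{2d\chi}$, the variance formula for U-statistics gives
$$\operatorname{Var}U(p)\le\frac4m\sum_xr_x\Big(\frac{r_x}{p_x}-1\Big)^2+\frac4{m^2}\sum_x\frac{r_x^2}{p_x^2}\le\frac{4\chi(1+\sqrt{2d\chi})}m+\frac{8d(1+\chi)}{m^2}.$$
For $m\ge C\sqrt d/\varepsilon^2$ it follows that $|U(p)-1-\chi|\le\max\{\chi,\varepsilon^2\}/4$ with probability at least $0.9$. Under (10), $U(\hat p)$ is within a factor $e^{\varepsilon^2/200}$ of $U(p)$, whatever $Z$ is. The test that answers $R=P$ when $U(\hat p)\le1+2\varepsilon^2$ is thus correct with probability at least $0.8$. ∎

### 5.3 The dual VC dimension

The *dual VC dimension* $d^*$ is the largest $k$ such that some $k$ members of $\mathcal H$ cut $\mathcal X$ into $2^k$ nonempty parts. It is $\lfloor\log_2d\rfloor$ for a $d$-letter alphabet and of order $d$ for half-spaces. It accounts for both the factor $\log d$ in Theorem 5 and the second factor $d$ in Theorem 3.

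**Theorem 7.** *Suppose that $X$ and $Y$ are independent of each other, while $Z$ may depend on them arbitrarily.*

*(i) For every class $\mathcal H$, the three-sample problem is solvable if $m\ge C/\varepsilon^2$ and $n\ge Cdd^*/\varepsilon^4$.*

*(ii) For all integers $M\ge100m^2$ and $r\ge\log M$, there is a class with $d=M(r+1)$ and $r\le d^*\le Cr$ for which it is not solvable if $n\le cdd^*/\varepsilon^4$.*

*Proof.* (i) Split the training samples into $k=\lceil Kd^*/\varepsilon^2\rceil$ blocks of length $\lceil Kd/\varepsilon^2\rceil$, with $K$ a large constant. Let $h_i$ maximize the empirical difference on the $i$th block. The $h_i$ are i.i.d. Put $\hat f=\frac1k\sum_ih_i$ and $f=\mathbf Eh_1$. By (2), $(P-Q)(f)\ge\varepsilon/2$. The sets $\{h:h(x)=1\}$, $x\in\mathcal X$, form a class of VC dimension $d^*$ on $\mathcal H$. Applying (2) to this class gives $\mathbf E\sup_x|\hat f(x)-f(x)|\le C\sqrt{d^*/k}$, and Lemma 3 applies.

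(ii) On $\{1,\dots,M\}\times\mathbb R^r$, take all sets that meet each copy of $\mathbb R^r$ in a half-space. Then $d=M(r+1)$ and $d^*\ge r$. Any $k\ge r$ such sets cut the space into at most $M(ek/r)^r$ parts, so $d^*\le C(r+\log M)\le Cr$.

Take $a$ as in Theorem 3 and independent $\theta_b\sim\mathcal N(0,a^2I_r)$, $b=1..M$. Under $P$ (respectively $Q$), choose a copy $b$ uniformly and then a point from $\mathcal N(\theta_b,I_r)$ (respectively $\mathcal N(-\theta_b,I_r)$). By Markov's inequality, with probability at least $0.98$ at least half of the copies have $|\theta_b|\ge4\varepsilon$. In that case $\|P-Q\|\ge\varepsilon$.

Choose the copies of all observations independently. In each copy that holds one test observation and at most $a^{-4}$ training observations, correlate the noise by (4). Use independent noise elsewhere. If every copy visited by $Z$ is of the first kind, then, as in Theorem 3, the averaged conditional law does not depend on $\sigma$.

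Two test observations share a copy with probability at most $m^2/M\le0.01$. The number of training observations in a given copy is binomial with mean $2n/M\le Cc\,r^2/\varepsilon^4$. For small $c$, it exceeds $a^{-4}$ with probability at most $(2ena^4/M)^{a^{-4}}\le e^{-10r^2}$. Since $me^{-10r^2}\le0.01$, Lemma 1 applies. ∎

In particular, take half-spaces with a fixed $\varepsilon$, a large fixed $m$, and $X$ independent of $Y$. By Theorems 3 and 7 the required training length is of order $d^2$, whereas order $d$ suffices for an independent test sample.

One range remains open. For $m$ below $(d/\varepsilon)\log(1/\varepsilon)$ we have not determined the worst case over all classes of VC dimension $d$. There our general upper bound needs $X$ and $Y$ to be independent, and it involves $d^*$, which can be exponential in $d$. We do not know whether the second condition of Theorem 4 can be dropped.
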